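# A Short Convergence Proof for Iterative Methods for General Nonlinear Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Al-Shemas's convergence theorem for a projection method for general nonlinear quasi-variational inequalities in a real Hilbert space. As in that theorem, the constraint set is a moving translate of a closed convex set, all operators are Lipschitz continuous, two of them are strongly monotone, the constants satisfy a smallness condition, and the step sizes lie in $[0,1]$ and have divergent sum. The proof writes the iteration map as a single projection and applies one inequality to it. It needs a weaker smallness condition than the original, and it also gives existence and uniqueness of the solution. The same inequality yields the companion theorem for the Wiener-Hopf method.

**Keywords:** Quasi-variational inequalities, moving sets, projection methods, contraction mappings, Wiener-Hopf equations.

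## 1 INTRODUCTION

The theory of variational inequalities began with the work of Stampacchia [1]. Bensoussan and Lions [2] allowed the constraint set to move with the unknown, and Noor [3] placed the constraint on an image $g(u)$ of the unknown. Al-Shemas [4] studied a problem with both features, in which the constraint is $g(u)\in K(u)=m(u)+K$. Her main result, Theorem 4.1 of [4], concerns the averaged iterates of

$$F(u)=u-g(u)+P_{K(u)}[g(u)-\rho Tu+\rho A(u)].$$

Suppose that $T,g$ are strongly monotone, that $T,g,A,m$ are Lipschitz continuous, and that the step sizes lie in $[0,1]$ and have divergent sum. The theorem asserts convergence to a solution when $2\kappa+2\nu+t<1$. Here $\kappa$, $\nu$ and $t$ are the Lipschitz bounds for $I-g$, $m$ and $I-\rho T+\rho A$ given in Section 2. A Lipschitz condition on $u\mapsto P_{K(u)}$ is also assumed.

The proof in [4] starts from a solution taken as given. It splits the error into five terms and uses a separate scalar inequality to handle the step size. The shortest earlier route that we know is the contraction argument of Noor and of Siddiqi and Ansari, which remains the standard one; see [3], [5]-[8]. It separates $u-g(u)$ from the projection and inserts an intermediate projection. It then estimates the change of the set and the change of the projected point by two different properties of projections. Finally it splits the projected point again, so that $I-g$ is counted twice. With the best estimate for the change of the set, this gives the constant $2\kappa+\nu+t$.

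In this paper we show that $F$ need not be split at all. The point $F(u)$ is the projection of $u-\rho Tu+\rho A(u)$ onto the translate of $K$ by $u-g(u)+m(u)$, and

$$\|P_{a+K}b-P_{a'+K}b'\|^2\le\|a-a'\|^2+\|b-b'\|^2 .$$

Hence $F$ has Lipschitz constant $\sqrt{(\kappa+\nu)^2+t^2}$. This one inequality replaces both properties of projections and the chain of estimates that combines them. Its proof is as short as the usual proof that $P_K$ is nonexpansive. The only outside results we use are the variational characterization of a projection and Banach's fixed point theorem.

The passage from a contraction to convergence of its averaged iterates is standard, and so is absorbing $m$ into $g$ (see [9, Section 2.2]). The displayed inequality is an elementary consequence of the firm nonexpansiveness of $P_K$ [10, Proposition 4.16]. Its case $a=a'$ is classical, and its case $b=b'$ is due to Nesterov and Scrimali [11, Lemma 3.2]. Smith and Jalilzadeh [12, Section 5] recently used firm nonexpansiveness to study the monotonicity of $I-F$ for affine data and a fixed set. Our contribution is to apply the joint inequality to $F$ written as one projection, a step that we have not seen elsewhere.

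## 2 PRELIMINARIES AND FORMULATION

Throughout, $H\neq\{0\}$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $T,A,g,m:H\to H$ are given maps. Put $K(u)=m(u)+K$. The problem of [4] is to find $u\in H$ with $g(u)\in K(u)$ and

$$\langle Tu-A(u),\,g(v)-g(u)\rangle\ge0\quad\text{for all } v\in H \text{ with } g(v)\in K(u).\tag{1}$$

We take $m$ to be defined on all of $H$, as the algorithms of [4] require.

### SPECIAL CASES

I. For $g=I$, (1) is the strongly nonlinear quasi-variational inequality of Siddiqi and Ansari [5].

II. For $A=0$ and $m=0$, it is Noor's general variational inequality [3].

III. For $A=0$, $m=0$ and $g=I$, it is the classical variational inequality [1].

We write $P_Cz$ for the point of $C$ nearest to $z$. The following characterization is a textbook fact [10, Theorem 3.16].

**Lemma 2.1.** *If $C\subset H$ is nonempty, closed and convex and $z\in H$, then $P_Cz$ is the unique $p\in C$ such that $\langle p-z,w-p\rangle\ge0$ for all $w\in C$.*

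The next lemma is the key estimate.

**Lemma 2.2.** *For all $a,a',b,b'\in H$,*

$$\|P_{a+K}b-P_{a'+K}b'\|^2\le\|a-a'\|^2+\|b-b'\|^2.$$

**Proof.** Let $p=P_{a+K}b$ and $p'=P_{a'+K}b'$, and put $x=a-a'$, $y=b-b'$, $d=p-p'$. Since $p'+x\in a+K$ and $p-x\in a'+K$, Lemma 2.1 gives

$$\langle p-b,\,x-d\rangle\ge0,\qquad\langle p'-b',\,d-x\rangle\ge0.$$

Their sum is $\langle d-y,x-d\rangle\ge0$. Therefore

$$\|x\|^2+\|y\|^2-\|d\|^2=\|x+y-d\|^2+2\langle d-y,\,x-d\rangle\ge0.\qquad\square$$

**Definition 2.1.** A map $B:H\to H$ is *$\mu$-strongly monotone*, where $\mu>0$, if $\langle Bu-Bv,u-v\rangle\ge\mu\|u-v\|^2$ for all $u,v\in H$. It is *$L$-Lipschitz* if $\|Bu-Bv\|\le L\|u-v\|$ for all $u,v\in H$.

The following hypothesis is in force from now on.

**(H)** *$T$ is $\alpha$-strongly monotone and $\beta$-Lipschitz, $g$ is $\eta$-strongly monotone and $\sigma$-Lipschitz, $A$ is $\gamma$-Lipschitz, $m$ is $\nu$-Lipschitz, and $\rho>0$.*

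Set

$$\kappa=\sqrt{1-2\eta+\sigma^2},\qquad t=\sqrt{1-2\alpha\rho+\beta^2\rho^2}+\gamma\rho.\tag{2}$$

Expanding $\|u-v-(g(u)-g(v))\|^2$ and $\|u-v-\rho(Tu-Tv)\|^2$ shows that $I-g$ is $\kappa$-Lipschitz and that $I-\rho T$ is $(t-\gamma\rho)$-Lipschitz. Consequently

$$X=I-g+m\ \text{ is $(\kappa+\nu)$-Lipschitz},\qquad Y=I-\rho T+\rho A\ \text{ is $t$-Lipschitz}.\tag{3}$$

In this notation, condition (18) of [4] reads

$$2\kappa+2\nu+t<1.\tag{4}$$

## 3 ITERATIVE METHODS

Translating a set and a point by the same vector translates the nearest point by that vector. Using the vector $u-g(u)$, we get

$$F(u):=u-g(u)+P_{K(u)}[g(u)-\rho Tu+\rho A(u)]=P_{X(u)+K}\,Y(u).\tag{5}$$

**Lemma 3.1.** *If $\kappa<1$, then $g$ is bijective, and the solutions of (1) are exactly the fixed points of $F$.*

**Proof.** For each $w\in H$, the contraction $v\mapsto w+v-g(v)$ has exactly one fixed point, so $g$ is bijective. Thus $g(v)$ in (1) runs through all of $K(u)$. By Lemma 2.1, $u$ solves (1) exactly when $g(u)=P_{K(u)}[g(u)-\rho Tu+\rho A(u)]$, that is, when $F(u)=u$. $\square$

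### 3.1 Projection Iterative Method

By (5), the first method of [4] has the following form.

**Algorithm 3.1.** Choose $u_0\in H$ and step sizes $\alpha_n\in[0,1]$, and set

$$u_{n+1}=(1-\alpha_n)u_n+\alpha_nF(u_n),\qquad n\ge0.$$

### 3.2 Wiener-Hopf Equations Technique

This subsection is needed only for Theorem 4.2. Let $\kappa<1$ and $Q_{K(u)}=I-P_{K(u)}$. The implicit Wiener-Hopf equation of [4], which extends that of Shi [13], is

$$Tg^{-1}P_{K(u)}z+\rho^{-1}Q_{K(u)}z=A(g^{-1}P_{K(u)}z),\qquad\text{where } g(u)=P_{K(u)}z.\tag{6}$$

**Lemma 3.2.** *If $\kappa+\nu<1$, then for each $z\in H$ there is exactly one $u=U(z)$ with $g(u)=P_{K(u)}z$. The map $U$ is Lipschitz with constant $((1-\kappa)^2-\nu^2)^{-1/2}$.*

**Proof.** By Lemma 2.2, the map $u\mapsto u-g(u)+P_{m(u)+K}z$ is $(\kappa+\nu)$-Lipschitz. It therefore has exactly one fixed point, which is $U(z)$. For $u=U(z)$ and $u'=U(z')$, the same lemma gives

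$$(1-\kappa)^2\|u-u'\|^2\le\|g(u)-g(u')\|^2\le\nu^2\|u-u'\|^2+\|z-z'\|^2.\qquad\square$$

When $\kappa+\nu<1$, put $W=(g-\rho T+\rho A)\circ U$. In (6) we have $g^{-1}P_{K(u)}z=u=U(z)$ and $Q_{K(u)}z=z-g(u)$, so (6) says precisely that $W(z)=z$. The second method of [4] is then well defined, and it reads as follows.

**Algorithm 3.2.** Choose $z_0\in H$ and step sizes $\alpha_n\in[0,1]$, and set

$$u_n=U(z_n),\qquad z_{n+1}=(1-\alpha_n)z_n+\alpha_nW(z_n),\qquad n\ge0.$$

## 4 CONVERGENCE THEOREMS

Both algorithms are averaged iterations in the sense of Mann [14]. We recall the standard estimate for these.

**Lemma 4.1.** *Let $G:H\to H$ be $c$-Lipschitz with $c<1$, and let $x_{n+1}=(1-\alpha_n)x_n+\alpha_nG(x_n)$, where $\alpha_n\in[0,1]$ and $\sum\alpha_n=\infty$. Then $G$ has exactly one fixed point $x$, and $x_n\to x$ in norm.*

**Proof.** Banach's theorem provides $x$, and

$$\|x_{n+1}-x\|\le(1-\alpha_n+c\alpha_n)\|x_n-x\|\le e^{-(1-c)\alpha_n}\|x_n-x\|.$$

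Iterating this bound and using $\sum\alpha_n=\infty$ proves the claim. $\square$

We can now prove the main theorem.

**Theorem 4.1.** *Assume (H), let $\alpha_n\in[0,1]$ with $\sum\alpha_n=\infty$, and suppose that*

$$q:=\sqrt{(\kappa+\nu)^2+t^2}<1.\tag{7}$$

*Then (1) has exactly one solution, and the sequence of Algorithm 3.1 converges to it in norm from every $u_0\in H$. In particular, this holds under condition (4).*

**Proof.** By (5), Lemma 2.2 and (3),

$$\|F(u)-F(v)\|^2\le\|X(u)-X(v)\|^2+\|Y(u)-Y(v)\|^2\le q^2\|u-v\|^2.$$

By Lemma 4.1, $u_n$ converges to the unique fixed point of $F$. Since $\kappa\le q<1$, Lemma 3.1 shows that this point is the unique solution of (1). Finally, (4) implies (7) because $q\le\kappa+\nu+t$. $\square$

The companion result, Theorem 4.2 of [4], is obtained in the same way.

**Theorem 4.2.** *Assume (H), let $\alpha_n\in[0,1]$ with $\sum\alpha_n=\infty$, and suppose that*

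$$\kappa+\sqrt{\nu^2+(\kappa+t)^2}<1.\tag{8}$$

*Then (6) has exactly one solution $z$, and $U(z)$ solves (1). For every $z_0\in H$, Algorithm 3.2 is well defined, and $z_n\to z$ and $u_n\to U(z)$ in norm. In particular, this holds under condition (4).*

**Proof.** Condition (8) gives $\kappa+\nu<1$, so Lemma 3.2 applies. The map $g-\rho T+\rho A=Y-(I-g)$ is $(t+\kappa)$-Lipschitz. Hence $W$ is Lipschitz with constant

$$\frac{\kappa+t}{\sqrt{(1-\kappa)^2-\nu^2}},$$

which is less than $1$ by (8). By Lemma 4.1, $z_n$ converges to the unique fixed point $z$ of $W$, and then $u_n\to u:=U(z)$. Since $g(u)=P_{K(u)}W(z)$, we have $F(u)=u$, so $u$ solves (1) by Lemma 3.1. Finally, (4) implies (8) because the left side of (8) is at most $2\kappa+\nu+t$. $\square$

**Remark 4.1.** Theorems 4.1 and 4.2 of [4] also assume that $\|P_{K(u)}w-P_{K(v)}w\|\le\nu\|u-v\|$ for all $u,v,w\in H$. We did not need this hypothesis. It follows from (H) by Lemma 2.2 with $b=b'$.

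**Remark 4.2.** The value of $t$ in (2) is the one used in the proof of Theorem 4.1 of [4]. In our copy of [4], the statement of that theorem has $\gamma\rho$ under the square root. This must be a misprint, because the theorem would then be false. Take $H=K=\mathbb R$, $g=T=I$, $m=0$, $A=\frac32I$, $\rho=\frac14$, $\nu=\frac1{100}$ and $\alpha_n=1$. The misprinted condition holds, since $\sqrt{15/16}<0.98$, but $u_{n+1}=\frac98u_n$.

**Remark 4.3.** Let $g=I$ and $A=0$, so that we may take $\kappa=\gamma=0$, and choose $\rho=\alpha/\beta^2$. Then (7) becomes $\nu<\alpha/\beta$, whereas the standard estimate requires $\nu<1-\sqrt{1-\alpha^2/\beta^2}$. The bound $\nu<\alpha/\beta$ is the existence and uniqueness condition of Nesterov and Scrimali [11, Corollary 2]. Wachsmuth [15, Theorem 3.6] showed that, for $\alpha<\beta$, unique solvability can fail at $\nu=\alpha/\beta$. In this special case, therefore, the proof above reaches the sharp threshold.
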